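# Testing Conditional Mean Independence under a General Bounded Regression Model: When Complexity Determines the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether $X$ is needed in a regression of $Y$ on $Z$ cannot be tested without assumptions. We study the case in which $\mathrm E(Y|Z)$ belongs to a given class $\mathcal F$ and the law of $(X,Z)$ is arbitrary. The covariates, the residual and the class are bounded, and $\mathcal F$ has fat-shattering dimension $\gamma^{-v+o(1)}$ at scale $\gamma$. Dependence is measured by martingale difference divergence, and all rates hold up to factors $n^{o(1)}$.

For $v\le4$, every such class, convex or not, has minimax detection rate $n^{-\min(1/2,1/v)}$. For convex classes the same holds up to $v=8$. Both limits are sharp. Beyond them, the possible exponents fill exactly $[1/v,\,5/(4v+4)]$ for general classes and $[1/v,\,7/(6v+8)]$ for convex classes. The exponent for estimating the divergence is always $\min(1/2,1/v)$. A multiscale construction shows that testing is never polynomially easier than estimation in Hölder models: with smoothness $s$ in dimension $r$, the detection rate is $n^{-\min(1/2,s/r)}$ for all $s$ and $r$.

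## 1 INTRODUCTION

Variable selection and model comparison often come down to one hypothesis. For a scalar response $Y$, candidate predictors $X$ and covariates $Z$, it is
$$H_0:\ \mathrm E(Y|X,Z)=\mathrm E(Y|Z)\quad a.s.\tag{1}$$
Shah and Peters (2020) showed that, for continuous $Z$, no valid test has nontrivial power unless the null is restricted.

Several tests of (1) build on the martingale difference divergence (MDD) of Shao and Zhang (2014). Park et al. (2015) introduced a partial MDD, whose vanishing is not equivalent to (1). Jin et al. (2018) assumed that $\mathrm E(Y|Z)$ is linear, placed no model on $X$ given $Z$, and applied MDD to least squares residuals. They left nonlinear regressions and high-dimensional covariates open. Lee and Zhang (2026) treated sieve regressions with approximation error $o(n^{-1/2})$ and errors independent of the predictors. They also showed that fitting the regression changes the null limit, contrary to a claim of Jin et al. that we do not use. Lundborg et al. (2024) and Zhang et al. (2025) allowed flexible regressions under rate conditions on several nuisance estimates.

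Less is known about the best possible power. Canonne et al. (2018) found the sample complexity of conditional independence testing for binary $X,Y$ and unrestricted discrete $Z$. Neykov et al. (2021) treated continuous $Z$, with smoothness imposed on the conditional laws of both $X$ and $Y$. Armstrong and Kolesár (2021) gave limits on inference for treatment effects with smooth regressions, when validity is required conditionally on the design. Gu et al. (2026) and Hu and Simchi-Levi (2026) obtained sharp rates for a partially linear coefficient with general nuisance classes. Their lower bounds concern the worst class of a given complexity, so they do not give the rate for a specified class.

In this paper, we keep the setting of Jin et al. and replace linearity by a general bounded class $\mathcal F$, with bounded covariates and residuals. We ask how small a divergence can be detected, and whether the complexity of $\mathcal F$ decides the answer. Suppose that $\mathcal F$ has fat-shattering exponent $v$. The possible values of $\xi$ in a minimax rate $n^{-\xi+o(1)}$ are exactly the following.

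| | $v\le2$ | $2<v\le4$ | $4<v\le8$ | $v>8$ |
|---|---|---|---|---|
| Estimation, any class | $\frac12$ | $\frac1v$ | $\frac1v$ | $\frac1v$ |
| Testing, convex class | $\frac12$ | $\frac1v$ | $\frac1v$ | $[\frac1v,\frac7{6v+8}]$ |
| Testing, any class | $\frac12$ | $\frac1v$ | $[\frac1v,\frac5{4v+4}]$ | $[\frac1v,\frac5{4v+4}]$ |

We also show that Hölder models, multi-index models and infinite-dimensional linear models with $\ell^v$-bounded coefficients lie at the slow end of these intervals.

Several of our tools come from earlier work. The general upper bound adapts balancing weights (Kallus, 2020; Hirshberg and Wager, 2021). Poisson moment matching follows Wu and Yang (2016), and was used for discrete covariates by Zeng et al. (2024). The statistic of degree four, and the use of frequent categories to mask rare ones, come from Canonne et al. (2018). A counting argument comes from Alon et al. (1997). Aronow and Lopatto (2026) exploit an unknown rough design in a related lower bound for variance estimation. The new ingredients are the moment constructions behind the thresholds 4 and 8, a test that exploits nonconvexity, and the multiscale lower bound.

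Section 2 recalls MDD. Section 3 states the results, Section 4 applies them to specific models, and Section 5 concludes. The lemmas are proved in the Appendix.

Throughout, $(X_i,Y_i,Z_i)$, $i\le n$, is an i.i.d. sample. We write $|\cdot|$ for the Euclidean or $\ell^2$ norm, and also for the total mass of a measure. The constant $C$, and the constants implicit in $\gtrsim$ and $\asymp$, do not depend on $n$ or on the law of the data.

## 2 MARTINGALE DIFFERENCE DIVERGENCE

Let $m(Z)=\mathrm E(Y|Z)$, $V=Y-m(Z)$ and $U=(X,Z)$. With primes denoting an independent copy,
$$\mathrm{MDD}^2(V|U)=-\mathrm E\{VV'|U-U'|\}.$$
For bounded variables this vanishes exactly when (1) holds (Shao and Zhang, 2014; Lyons, 2013, for $\ell^2$).

There is a continuous map $\phi$ into a separable Hilbert space with $\langle\phi(u),\phi(u')\rangle=|u|+|u'|-|u-u'|$. Since $\mathrm EV=0$,
$$\mathrm{MDD}(V|U)=\|\theta\|,\qquad \theta=\mathrm E\{V\phi(U)\}.$$
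If $|X|\le1$ and $|Z|\le1$, then $\|\phi(U)\|\le2$.

Fix a unit vector $x_0$ and put $\psi(z)=\{\phi(x_0,z)-\phi(-x_0,z)\}/2$. For $|z|,|z'|\le1$,
$$\langle\psi(z),\psi(z')\rangle=\tfrac12\Big\{\sqrt{4+|z-z'|^2}-|z-z'|\Big\}\in[\sqrt2-1,\,1].\tag{2}$$
Hence a nonnegative combination of the vectors $\psi(z)$ has norm comparable to the sum of its coefficients.

## 3 METHODOLOGY

Points $z_1,\dots,z_k$ are *$\gamma$-shattered* by $\mathcal F$ if there are levels $h_j$ such that, for every $\sigma\in\{\pm1\}^k$, some $f\in\mathcal F$ satisfies $\sigma_j\{f(z_j)-h_j\}\ge\gamma$ for all $j$. The largest such $k$ is $\mathrm{fat}_\gamma(\mathcal F)$.

**Condition 1.** $X$ lies in the unit ball of $\mathbb R^p$, and $Z$ lies in a Borel subset $\mathcal Z$ of the unit ball of $\mathbb R^r$ or $\ell^2$. Moreover, $|V|\le1$ and $m\in\mathcal F$.

**Condition 2.** $\mathcal F$ is a nonempty class of Borel functions $\mathcal Z\to[-1,1]$. Every member is the pointwise limit of a sequence from a fixed countable subclass.

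**Condition 3.** $\log\{1+\mathrm{fat}_\gamma(\mathcal F)\}/\log(1/\gamma)\to v\in[0,\infty)$ as $\gamma\to0$.

*Remark.* As in Jin et al. (2018), the model holds under both hypotheses. Nothing is assumed about $X$ given $Z$, and $Z$ need not have a density. The countable subclass serves only to make suprema measurable.

Fix $\alpha\in(0,1/2)$ and consider all laws satisfying Condition 1. The *detection rate* $\rho_n(\mathcal F)$ is the infimum of those $\delta$ for which some test has level $\alpha$ and has power at least $1-\alpha$ whenever $\|\theta\|\ge\delta$. The *estimation rate* $\rho_n^*(\mathcal F)$ is the infimum of those $\delta$ for which some estimator is within $\delta$ of $\|\theta\|$ with probability at least $1-\alpha$ under every such law. Thresholding an estimator shows that $\rho_n\le2\rho_n^*$.

Put $a(v)=1/\max(2,v)$ and
$$b(v)=\begin{cases}a(v),&v\le4,\\ \dfrac5{4v+4},&v>4,\end{cases}\qquad b_{\rm c}(v)=\begin{cases}a(v),&v\le8,\\ \dfrac7{6v+8},&v>8.\end{cases}$$

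### 3.1 BOUNDS FOR EVERY MODEL

Split the sample into two parts of size $N=\lfloor n/2\rfloor$, and mark the second part by primes. Choose vectors $w_i$ with $\|w_i\|\le2$ that minimize, to within $1/n$, the imbalance
$$I(w)=\sup_{f\in\mathcal F}\Big\|\frac1N\sum_{i=1}^N\{f(Z_i)\phi(U_i)-f(Z_i')w_i\}\Big\|.$$
Taking the first suitable $w$ in a countable dense list makes the choice measurable. Define
$$\widehat\theta=\frac1N\sum_{i=1}^N\{Y_i\phi(U_i)-Y_i'w_i\}.$$

**Lemma 1.** *Under Conditions 1–3, $\mathrm E\|\widehat\theta-\theta\|\le n^{-a(v)+o(1)}$, uniformly over the law of the data.*

The next lemma applies to each individual class.

**Lemma 2.** *Under Conditions 1–3, $\rho_n^*\ge n^{-a(v)-o(1)}$ and $\rho_n\ge n^{-b(v)-o(1)}$. If $\mathcal F$ is convex, then $\rho_n\ge n^{-b_{\rm c}(v)-o(1)}$.*

The proofs are in Appendices A and B. With Markov's inequality, the two lemmas give our first theorem.

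**Theorem 1 (Universality).** *Under Conditions 1–3, $\rho_n^*(\mathcal F)=n^{-a(v)+o(1)}$ and*
$$n^{-b(v)-o(1)}\le\rho_n(\mathcal F)\le n^{-a(v)+o(1)}.$$
*For convex $\mathcal F$, $b(v)$ can be replaced by $b_{\rm c}(v)$. In particular, $\rho_n(\mathcal F)=n^{-a(v)+o(1)}$ if $v\le4$, or if $\mathcal F$ is convex and $v\le8$.*

### 3.2 WHEN TESTING IS EASIER THAN ESTIMATION

A test can use the fact that every conditional covariance is exactly zero under $H_0$. For a categorical covariate with values $z_1,z_2,\dots$, define
$$\mathcal F_{\rm sign}=\{f:|f(z_j)|=j^{-1/v}\ \forall j\},\qquad \mathcal F_{\rm box}=\{f:|f(z_j)|\le j^{-1/v}\ \forall j\}.$$
Both classes have $\mathrm{fat}_\gamma=\lfloor\gamma^{-v}\rfloor$, and the second is convex.

**Lemma 3.** *Under Condition 1, $\rho_n(\mathcal F_{\rm sign})\le n^{-5/(4v+4)+o(1)}$ for $v>4$, and $\rho_n(\mathcal F_{\rm box})\le n^{-7/(6v+8)+o(1)}$ for $v>8$.*

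The tests are given in Appendix C. They sum unbiased estimates of squared conditional covariances over repeated values of $Z$, and their noise is of order $\sqrt n$. At the estimation rate $\gamma=n^{-1/v}$, the smallest possible signal is about $n\gamma^2$ for the first class and $n\gamma^4$ for the second. These exceed $\sqrt n$ when $v>4$ and $v>8$, respectively.

### 3.3 WHEN IT IS NOT

One might expect that binning $Z$ carries this gain over to smooth regressions. It does not, because a smooth function can vary again inside each bin.

Consider a forest with $k$ roots at depth $0$, with $R$ children for each internal node, and with leaves at depth $J$. We call $\mathcal F$ *nested at exponent $v$* if for every $J\ge1$ there is $\kappa_J\in(0,1]$ with the following property. For all $k,R\ge2$, the leaves can be placed at distinct points of $\mathcal Z$ so that, whenever each node at depth $j=1,\dots,J$ is given a number of absolute value at most $\kappa_J(kR^j)^{-1/v}$, some $f\in\mathcal F$ equals at every leaf the sum of the numbers on the path to that leaf.

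**Lemma 4.** *Under Conditions 1–2, if $\mathcal F$ is nested at exponent $v>2$, then $\rho_n(\mathcal F)\ge n^{-1/v-o(1)}$.*

The proof is in Appendix D. At each depth it replaces true dependence by confounding at the next depth, and repairs the higher moments using a polynomially smaller amount of true dependence. After finitely many steps the remaining dependence is negligible. Lemma 4 and Theorem 1 give the next result.

**Theorem 2 (Nested models).** *If Conditions 1–3 hold and $\mathcal F$ is nested at its exponent $v>0$, then $\rho_n(\mathcal F)=n^{-a(v)+o(1)}$.*

Finally, Theorem 1 is the most that can be deduced from the exponent $v$ and convexity.

**Theorem 3 (Sharpness).** *For $v>4$ and every $\xi\in[1/v,b(v)]$, some class satisfying Conditions 2–3 with exponent $v$ has $\rho_n=n^{-\xi+o(1)}$. For $v>8$ and $\xi\in[1/v,b_{\rm c}(v)]$, the class can be taken convex.*

*Proof.* Let $\mathcal Z$ be the union of a countably infinite set $\mathcal Z_1\subset[-1,0)$ and $\mathcal Z_2=[0,1]$. Take all functions that belong to $\mathcal F_{\rm sign}$ (respectively $\mathcal F_{\rm box}$) on $\mathcal Z_1$ and to the unit Hölder ball of smoothness $\xi$ on $\mathcal Z_2$. By Model 1 below, the second piece has exponent $1/\xi\in(4,v]$ and is nested at that exponent. The fat-shattering dimensions of the pieces add, so the whole class has exponent $v$. Lemma 4 gives the lower bound.

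For the upper bound, write $\theta=\theta_1+\theta_2$ according to the location of $Z$. Lemma 1, applied to the response $Y\mathbf 1\{Z\in\mathcal Z_2\}$, estimates $\theta_2$ at rate $n^{-\xi+o(1)}$. The test of Lemma 3 detects $\theta_1$ at least as fast, because its proof only requires the category probabilities to sum to at most one. Reject when either test rejects at level $\alpha/2$. ∎

## 4 MODEL STUDIES

We assume Condition 1 throughout this section. Nestedness with $J=1$ already gives $\mathrm{fat}_\gamma\gtrsim\gamma^{-v}$. To apply Theorem 2, it therefore suffices to verify nestedness and an upper bound on $\mathrm{fat}_\gamma$.

**Model 1 (Smooth regression).** Let $\mathcal F$ be the unit ball of the Hölder space of smoothness $s>0$ on a ball in $\mathbb R^r$. Its sup-norm entropy is $O(\gamma^{-r/s})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Shattering $k$ points produces $2^k$ functions that are $2\gamma$-separated, so $\mathrm{fat}_\gamma=O(\gamma^{-r/s})$.

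Assign to the nodes at depth $j$ disjoint cubes of side $\asymp(kR^j)^{-1/r}$, with constants depending on $J$. Place each cube in the middle third of its parent's cube, and each leaf at the centre of its own cube. Multiply the number at each node by a smooth bump that is supported in its cube and equals one on the middle third. The sum over one depth has Hölder norm at most $C_J\kappa_J$, so $\mathcal F$ is nested at exponent $r/s$. Hence, for all $s$ and $r$,
$$\rho_n=n^{-\min(1/2,\,s/r)+o(1)}.$$

**Model 2 (Multi-index regression).** On the unit ball of $\mathbb R^r$, let $f(z)=g(Az)$. Here $A$ is an unknown $d\times r$ matrix of operator norm at most one, $d\le r$, and $g$ is as in Model 1 on the unit ball of $\mathbb R^d$. Covering the matrices adds $O(\log(1/\gamma))$ to the entropy, and the class contains Model 1 in the first $d$ coordinates. Thus $\rho_n=n^{-\min(1/2,\,s/d)+o(1)}$.

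**Model 3 (Infinitely many linear covariates).** Let $v\ge2$ and $v'=v/(v-1)$. Take $f(z)=Bz$ with $\|B\|_v\le1$ and $\|z\|_{v'}\le1$. If $k$ points are $\gamma$-shattered, then for independent random signs,
$$\gamma k\le\mathrm E\Big\|\sum_j\sigma_jz_j\Big\|_{v'}\le k^{1/v'}.$$
Thus $\mathrm{fat}_\gamma\le\gamma^{-v}$.

For nestedness, give each non-root node its own coordinate, and place each leaf at the average of the $J$ basis vectors on its path. Let the coordinates of $B$ be $J$ times the numbers at the nodes. Then $\|B\|_v^v\le J^{v+1}\kappa_J^v$, which is at most one for small $\kappa_J$. Hence $\rho_n=n^{-1/v+o(1)}$.

## 5 CONCLUSION

For bounded covariates and residuals, and bounded models with polynomial fat-shattering dimension, we have determined what the complexity of $\mathrm E(Y|Z)$ implies for testing conditional mean independence.

(1) Complexity fixes the minimax exponent exactly when $v\le4$, or $v\le8$ among convex models. Beyond these limits we have found every exponent that can occur.

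(2) In the nonparametric and high-dimensional linear models of Section 4, testing and estimation have the same exponent at every complexity.

We have not identified the factors $n^{o(1)}$. For a class beyond the thresholds that is not nested, our general results place the rate in a sharp interval but do not locate it within that interval. The lower bounds use highly nonuniform laws of $Z$, so assumptions on the design may lead to faster rates.

## Appendix

### A Proof of Lemma 1

The error $\widehat\theta-\theta$ is the sum of three terms:

- $N^{-1}\sum_i\{V_i\phi(U_i)-\theta\}$;
- $-N^{-1}\sum_iV_i'w_i$;
- a vector of norm at most $I(w)$.

The weights depend only on the $U_i$ and the $Z_i'$. Given these variables, the $V_i'$ are independent and centred. Each of the first two terms therefore has second moment at most $4/N$.

Compare $w$ with $w_i^*=\mathrm E\{\phi(U_i')|Z_i'\}$. Both averages in $I(w^*)$ have mean $\mathrm E\{f(Z)\phi(U)\}$. By symmetrization,
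$$\mathrm EI(w^*)\le4\sup_{z_i,\ \|t_i\|\le2}\ \mathrm E_\sigma\sup_{f\in\mathcal F,\ \|h\|\le1}\frac1N\sum_i\sigma_if(z_i)\langle t_i,h\rangle.$$
Use $4xy=(x+y)^2-(x-y)^2$ and the contraction inequality. The right side is then at most $C(\mathcal R_N+N^{-1/2})$, where $\mathcal R_N$ is the largest Rademacher average of $\mathcal F$ on $N$ points.

Mendelson and Vershynin (2003, Theorem 1) show that a class bounded by one has $L^2(P)$ covering number at most $(2/t)^{C\,\mathrm{fat}_{t/C}(\mathcal F)}$ at radius $t\in(0,1)$, for every probability measure $P$. Dudley's bound now gives
$$\mathcal R_N\le C\inf_{0<\delta<1}\Big\{\delta+N^{-1/2}\int_\delta^1\sqrt{\mathrm{fat}_{t/C}(\mathcal F)\log(2/t)}\,dt\Big\}.$$
Take $\delta=N^{-a(v)}$ and apply Condition 3. ∎

### B Proof of Lemma 2

**Step 1: Poisson reduction.** Fix distinct points $z_j$ and centres $h_j$. Let $(z_j,x,y)$, with $x,y\in\{\pm1\}$, represent the observation $X=xx_0$, $Y=h_j+y/2$, $Z=z_j$. Write a finite measure $\omega$ on these triples as
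$$\omega(z_j,x,y)=\tfrac14\lambda_j\{(1+x\pi_j)(1+y\mu_j)+xyc_j\}.\tag{3}$$
Under $\omega/|\omega|$ we have $|V|\le1$, $m(z_j)=h_j+\mu_j/2$ and $c_j=\mathrm{Cov}(x,y|z_j)$. Moreover,
$$\theta=\frac1{2|\omega|}\sum_j\lambda_jc_j\psi(z_j).\tag{4}$$
The null holds when every $c_j$ is zero.

We will construct two random measures whose mixed Poisson samples have total variation distance $o(1)$. With probability tending to one, each measure will have $|\omega|\ge2n$ and a normalization satisfying Condition 1. The sample then has at least $n$ points with probability tending to one. Given $\omega$, the first $n$ points in random order are i.i.d. from $\omega/|\omega|$.

Two conclusions follow for large $n$, where the hypotheses need only hold with probability tending to one. If the first measure is null and the second has $\|\theta\|\ge\delta_n$, then $\rho_n\ge\delta_n$. If their values of $\|\theta\|$ lie in deterministic intervals more than $2\delta_n$ apart, then $\rho_n^*\ge\delta_n$.

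For $v\le2$ no mixture is needed. Use one point, with $h_1=f(z_1)$ for some $f\in\mathcal F$ and $\pi_1=\mu_1=0$. The laws with $c_1=0$ and $c_1=n^{-1/2}/\log n$ have chi-square distance $c_1^2=o(1/n)$, which proves the lemma in this case.

From now on $v>2$. Fix $\xi\in(1/v,1)$ and a small $\eta>0$, and put $\gamma=n^{-\xi}$.

**Step 2: cubes inside $\mathcal F$.** Suppose first that $\mathcal F$ is convex. Its restriction to $k=\mathrm{fat}_\gamma(\mathcal F)$ shattered points contains $\prod_j[h_j-\gamma,h_j+\gamma]$. Indeed, every linear functional is at least as large at one of the $2^k$ shattering functions as it is anywhere on this cube. In this case put $\gamma_j=\gamma$.

For a general class, we claim that there are $k=\gamma^{-v+o(1)}$ points, centres $h_j$ and gaps $\gamma_j\in[\gamma,\gamma^{1-\eta}]$ such that every pattern $(h_j\pm\gamma_j/2)_{j\le k}$ is realized by $\mathcal F$ to within $n^{-2}$.

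We use the counting argument of Alon et al. (1997). Take $K=\mathrm{fat}_\gamma(\mathcal F)$ shattered points, and round the shattering functions to multiples of $n^{-2}$. This gives $2^K$ vectors, any two of which differ by at least $\gamma$ in some coordinate.

A *split* is a coordinate together with two grid values at least $\gamma$ apart. There are at most $M=9Kn^4$ splits. A family *realizes* a set of splits on distinct coordinates if every combination of their values occurs in the family.

Any $(2M)^t$ of our vectors realize at least $2^t$ sets, counting the empty set. To prove this by induction, pair up the vectors. At least $(2M)^{t-1}$ pairs differ by the same split. These pairs give two subfamilies, each constant in that coordinate, and each realizing at least $2^{t-1}$ sets. A set realized by both subfamilies remains realized by the whole family after the common split is added. The two counts therefore add.

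There are at most $(M+1)^k$ sets of at most $k$ splits. Taking $t=\lfloor K/\log_2(2M)\rfloor$ shows that some realized set has size $\gtrsim K/\log^2n$.

Within this set, the coordinates with gap above $\gamma^{1-\eta}$ are $\gamma^{1-\eta}/4$-shattered. There are at most $\gamma^{-v(1-\eta)+o(1)}$ of them, and discarding them proves the claim.

**Step 3: matching moments at one point.** An *atom* $q=(q_0,q_1,q_2,q_3)$, with $q_0>0$ and $|q_2|\le q_0$, specifies the four intensities
$$\tfrac14\lambda(q_0+xq_1+\gamma yq_2+\gamma xyq_3),\tag{5}$$
which must be nonnegative. Put $Q(q)=q_0q_3-q_1q_2$ and $\mathrm{cov}(q)=Q(q)/q_0$. In the notation of (3), $\mu_j=\gamma q_2/q_0$ and $\lambda_jc_j=\lambda\gamma\,\mathrm{cov}(q)$.

Call $q$ *null* if $q=\ell(1,\pi,\sigma,\pi\sigma)$ with $\ell>0$, $|\pi|<1$ and $|\sigma|\le1$. Call it *two-valued* if $q_2=\pm q_0$. The *response degree* of a monomial is its degree in $(q_2,q_3)$.

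Fix $L\ge4$. Two priors *match to order $(D,D')$* if, for every monomial of degree $d\le L$ and response degree $d'$, their expectations agree when $d<D$ and differ by at most $C\gamma^{(D'-d')_+}$ otherwise.

For all small $\gamma$ we construct three pairs of priors $\Pi_0,\Pi_1$, on atoms bounded uniformly in $\gamma$.

- **(i)** The atoms are two-valued, $\Pi_0$ is null, $\Pi_1(\mathrm{cov})\gtrsim1$, and the priors match to order $(3,2)$.
- **(ii)** $\Pi_0$ is null, $\Pi_1(\mathrm{cov})\gtrsim1$, and the priors match to order $(4,4)$.
- **(iii)** The atoms are two-valued, the priors do not depend on $\gamma$, all moments up to degree $L$ agree, and $0<\Pi_0(\mathrm{cov})<\Pi_1(\mathrm{cov})$.

We use one fact from linear algebra. Let $\mathcal V$ be a finite-dimensional space of functions, and let $S$ be a subset of their domain. There is a finite subset of $S$ whose evaluations span all functionals on $\mathcal V$ that annihilate the functions vanishing on $S$. The coefficients can be bounded by a constant times the norm of the functional.

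Suppose that a positive measure $\nu$ is matched by a signed measure $\beta$ on null atoms, including in degree zero. Then we take $\Pi_0\propto\beta^+$ and $\Pi_1\propto\nu+\beta^-$. The two normalizing constants agree.

*Construction (i).* Let $\mathcal V$ be spanned by the monomials of degree $d\le L$ with $d\le2$ or $d'\le1$. Solve the Vandermonde system
$$\sum_{\ell=1}^Lt_\ell\,\ell^d=\mathbf 1\{d=1\},\qquad d=1,\dots,L.$$
Put $s_\ell=\mathrm{sign}(t_\ell)$. Let $\nu$ give mass $|t_\ell|/2$ to each atom
$$\ell\,(1,\,-s_\ell\sigma/2,\,\sigma,\,s_\ell/2),\qquad\sigma=\pm1.$$
Its intensities are positive for small $\gamma$, and its covariance is $\ell s_\ell$. Thus $\nu(\mathrm{cov})=1$.

Suppose that an element of $\mathcal V$ vanishes on the two-valued null atoms. Then so does each homogeneous part, which we write as $\ell^dP(\pi,\sigma,\tau)$ at $q=\ell(1,\pi,\sigma,\tau)$.

For $d\le1$ we have $P=0$, since $1,\pi,\sigma,\pi\sigma$ are linearly independent. For $d\ge2$, subtract the value at $\tau=\pi\sigma$, which is zero. For $\sigma=\pm1$ this gives
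$$P=A(\tau^2-\pi^2)+(\tau-\pi\sigma)(A_0+A_1\pi+A_2\sigma)\quad(d=2),$$
$$P=(\tau-\pi\sigma)H(\pi)\quad(d\ge3),$$
where $H$ is a polynomial.

On the support of $\nu$ we have $\tau^2=\pi^2$ and $\tau-\pi\sigma=s_\ell$. In both cases, the average of $P$ over $\sigma$ is therefore $s_\ell$ times a constant that does not depend on $\ell$. The $\nu$-integral is a multiple of $\sum_\ell t_\ell\ell^d=0$. Hence $\nu$ agrees on $\mathcal V$ with a signed measure on two-valued null atoms, which proves (i).

*Construction (ii).* Let $\mathcal V$ consist of all polynomials of degree at most $L$. The null atoms contain a relatively open part of the irreducible quadric $Q=0$. Hence the polynomials vanishing on them are exactly the multiples of $Q$. Let $q^1,\dots,q^M$ be null atoms supplied by the linear algebra fact.

Put $q^*=(\gamma,0,0,1)$, which represents a very rare category with $y=x$, and let $e_3=(0,0,0,1)$. For a constant $A$ and numbers $|t_i|\le A$ to be chosen, define
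$$\nu=\delta_{q^*}+\sum_{i,\pm}\tfrac12(A\pm t_i)\,\delta_{q^i\pm\gamma e_3}.$$
All these atoms have nonnegative intensities for small $\gamma$. Write $\partial_3$ for the derivative in $q_3$, and define the functional $T$ by
$$\nu(P)=A\sum_iP(q^i)+\gamma\sum_it_i\,\partial_3P(q^i)+T(P).$$

For a monomial $P$, the value $P(q^*)$ is $0$ or $\gamma^{d-d'}$. The other terms of $T(P)$ are Taylor remainders, which vanish if $d'\le1$ and are $O(\gamma^2)$ otherwise. Hence
$$|T(P)|\le C\gamma^{(4-d')_+}\qquad\text{when }d\ge4.\tag{6}$$
For affine $g$, direct calculation gives
$$T(Qg)=\gamma g(q^*)+A\gamma^2(\partial_3g)\sum_iq_0^i,$$
which does not involve the $t_i$.

Use subscripts for the parts of a polynomial of given degrees. The functional $g\mapsto-\gamma^{-1}T(Qg_{\le1})$ annihilates the multiples of $Q$, and its norm is $O(1+A\gamma)$. We can therefore choose the $t_i$ so that
$$\gamma\sum_it_iq^i_0\,g(q^i)=-T(Qg_{\le1})\quad\text{for all }g\in\mathcal V,\tag{7}$$
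with $|t_i|\le C_1(1+A\gamma)$ and $C_1$ independent of $A$. Taking $A=2C_1$ gives $|t_i|\le A$ for small $\gamma$.

Now $Q(q^i)=0$ and $\partial_3(Qg)(q^i)=q_0^ig(q^i)$. By (7), the uniformly bounded functional $P\mapsto\nu(P)-T(P_{\ge4})$ annihilates every multiple of $Q$. It is therefore represented by a signed measure on the $q^i$ with bounded weights. By (6), the resulting priors match to order $(4,4)$. Finally, $\nu(\mathrm{cov})=1+\gamma\sum_it_i\ge1/2$ for small $\gamma$.

*Construction (iii).* Consider the atoms $\ell(1,\pi,\sigma,\tau)$ with $\ell,\tau\in[1,2]$, $|\pi|\le1/2$ and $\sigma=\pm1$. On this set, $\mathrm{cov}=\ell(\tau-\pi\sigma)$ is positive. It is not a polynomial in $q$, since comparing coefficients of $\ell$ would make $\pi\sigma$ affine in $(\pi,\sigma,\tau)$.

Hence some finitely supported signed measure annihilates all polynomials of degree at most $L$ but does not annihilate $\mathrm{cov}$. Normalize its positive and negative parts.

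**Step 4: indistinguishability.** Use (i) or (iii) on the general cube, and (ii) on the convex cube. Put $\lambda=3n/k=n^{1-\xi v+o(1)}$. Under hypothesis $b\in\{0,1\}$, choose the intensities independently at each $z_j$:

- With probability $\lambda$, use the null intensities $(1+\gamma_jy)/4$.
- Otherwise draw $q\sim\Pi_b$ and use (5), with $\gamma_j$ in place of $\gamma$.

In the convex case, the resulting regression belongs to $\mathcal F$. In the general case, it does so after each $\mu_j$ in (3) is moved by at most $2n^{-2}$. This keeps the intensities positive and leaves every $c_j$ unchanged. It changes the sample law by at most $2n^{-2}\mathrm E|\omega|=o(1)$ in total variation, so we ignore it below.

Given $q$, a vector $\mathbf n$ of four counts has probability $G_{\mathbf n}/\mathbf n!$. Here $G_{\mathbf n}$ is $e^{-\lambda q_0}$ times a product of the linear forms (5). As a power series in $(\lambda q_0,\lambda q_1,\lambda\gamma_jq_2,\lambda\gamma_jq_3)$, its coefficients have absolute sum at most $e$. Therefore, uniformly in $\mathbf n$,
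$$|\Pi_1(G_{\mathbf n})-\Pi_0(G_{\mathbf n})|\le C\zeta,\qquad\zeta=\lambda^D\gamma^{(1-\eta)D'}+\lambda^{L+1}.$$
In case (iii) the first term of $\zeta$ is absent.

Under either hypothesis, the first mixture component gives $\mathbf n$ probability at least $\lambda e^{-1}8^{-\sum\mathbf n}/\mathbf n!$. The chi-square distance at one point is thus at most
$$C\zeta^2\lambda^{-1}\sum_{\mathbf n}8^{\sum\mathbf n}/\mathbf n!\ \le\ C\zeta^2/\lambda.$$
By independence, the total variation distance tends to zero if $k\zeta^2/\lambda\to0$, that is, if $k\zeta=o(\sqrt n)$.

Since $\xi>1/v$, the term $k\lambda^{L+1}$ tends to zero for a large fixed $L$. The other term is $o(\sqrt n)$ for small $\eta$, provided that
$$\xi>\frac{D-1/2}{(D-1)v+D'}.\tag{8}$$
The right side equals $5/(4v+4)$ in case (i) and $7/(6v+8)$ in case (ii).

**Step 5: separation.** Under both hypotheses, $|\omega|$ has the same mean, which lies in $[3n,Cn]$, and has variance $O(n)$.

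The sum in (4) has mean $\lambda(1-\lambda)\Pi_b(\mathrm{cov})\sum_j\gamma_j\psi(z_j)$. Its variance is at most
$$C\lambda^2\sum_j\gamma_j^2\le\frac{C}{k\gamma}\Big(\lambda\sum_j\gamma_j\Big)^2,$$
and $k\gamma\to\infty$. By (2), it follows that $\|\theta\|=\{\Pi_b(\mathrm{cov})+o_p(1)\}S_n$ for a common deterministic $S_n\gtrsim\gamma$.

Step 1 gives $\rho_n\gtrsim n^{-\xi}$ in cases (i) and (ii), and $\rho_n^*\gtrsim n^{-\xi}$ in case (iii). Let $\xi$ decrease to the larger of $1/v$ and the bound in (8), or to $1/v$ in case (iii). ∎

### C Proof of Lemma 3

Let $\gamma=n^{-5/(4v+4)}$ for the sign class and $\gamma=n^{-7/(6v+8)}$ for the box class. In both cases $\gamma\ge n^{-1/4}$. Choose $k\ge\gamma^{-v}$ of the same order as $\gamma^{-v}$, with $k+1$ a power of two.

Write $\mathrm E_j$ for expectation given $Z=z_j$, and put
$$\lambda_j=nP(Z=z_j),\qquad C_j=\mathrm E_j(V\phi),\qquad c_j=\|C_j\|\le2.$$
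Then $\theta=n^{-1}\sum_j\lambda_jC_j$.

**Statistics.** For observations in category $j$, abbreviate $\phi(U_i)$ to $\phi_i$ and define
$$\begin{aligned}
H_2&=(Y_1Y_2-j^{-2/v})\langle\phi_1,\phi_2\rangle,\\
H_3&=(Y_1Y_2-2Y_1Y_3+j^{-2/v})\langle\phi_1,\phi_2\rangle,\\
H_4&=\tfrac14(Y_1-Y_2)(Y_3-Y_4)\langle\phi_1-\phi_2,\phi_3-\phi_4\rangle.
\end{aligned}$$
Since $C_j=\mathrm E_j(Y\phi)-m(z_j)\mathrm E_j\phi$, we have $\mathrm E_jH_4=c_j^2$. In the sign class $m(z_j)^2=j^{-2/v}$, so that also
$$\mathrm E_jH_3=c_j^2,\qquad\mathrm E_jH_2=c_j^2+2m(z_j)\langle C_j,\mathrm E_j\phi\rangle\ge c_j^2-4j^{-1/v}c_j.$$

Divide the $N_j$ observations in category $j$ into consecutive disjoint $d$-tuples. For a set $\mathcal B$ of categories, let $T_d(\mathcal B)$ be the sum of $H_d$ over all these tuples. Then
$$\mathrm ET_d(\mathcal B)=\sum_{j\in\mathcal B}w_{dj}\,\mathrm E_jH_d,\qquad w_{dj}=\mathrm E\lfloor N_j/d\rfloor\asymp\min(\lambda_j,\lambda_j^d).$$
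The upper estimate of $w_{dj}$ follows from $\lfloor N/d\rfloor\le\min\{N,\binom Nd\}$. For the lower estimate, use $P(N_j=d)$ when $\lambda_j\le1$, monotonicity when $1<\lambda_j<2d$, and $\lambda_j/d-1$ otherwise.

We also have $\mathrm{Var}\,T_d(\mathcal B)\le Cn$. Given the $Z_i$, the summands are independent and bounded. Changing one $Z_i$ changes the conditional mean by at most a constant, so the Efron–Stein inequality bounds the variance of that mean.

**Test.** For the box class use $T_4(\{1,\dots,k\})$. For the sign class use $T_2$ and $T_3$ on each dyadic block $\{K,\dots,2K-1\}$ of $\{1,\dots,k\}$. Reject if any of these statistics exceeds $t=\sqrt n\log n$, or if
$$\Big\|\frac1n\sum_iY_i\phi(U_i)\mathbf 1\{Z_i\in\{z_j:j>k\}\}\Big\|>3\gamma.$$
The mean of the last vector is within $2\gamma$ of $n^{-1}\sum_{j>k}\lambda_jC_j$, and its variance is $O(1/n)$. Under $H_0$, each of the $O(\log n)$ statistics $T_d$ has mean zero. By Chebyshev's inequality, the size tends to zero uniformly.

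**Power.** Suppose that the test accepts with probability at least $\alpha$. For large $n$, every statistic $T_d$ in use then has mean at most $2t$, and the categories $j>k$ contribute at most $6\gamma$ to $\|\theta\|$.

For the frequent categories, the bound on the mean of $T_3$ or $T_4$ and the Cauchy–Schwarz inequality give
$$\sum_{j\le k,\ \lambda_j>1}\lambda_jc_j\le C\sqrt{nt\log n}\le n^{1+o(1)}\gamma.$$

For the remaining categories of the box class, Hölder's inequality and $c_j\le2$ give
$$\sum_{j\le k,\ \lambda_j\le1}\lambda_jc_j\le Ck^{3/4}\Big(\sum_{j\le k} w_{4j}c_j^2\Big)^{1/4}\le k^{3/4}n^{1/8+o(1)}=n^{1+o(1)}\gamma.$$

For the sign class, fix the block starting at $K$ and take all sums over that block. Since $w_{2j}^2/w_{3j}\le C\lambda_j$, the bound on the mean of $T_3$ gives $\sum w_{2j}c_j\le C\sqrt{nt}$. The bound on the mean of $T_2$ then gives
$$\sum w_{2j}c_j^2\le2t+CK^{-1/v}\sqrt{nt}.$$
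Using Cauchy–Schwarz once more, together with $k^{-1/v}\gtrsim n^{-1/4}$,
$$\sum_{\lambda_j\le1}\lambda_jc_j\le C\big(Kt+K^{1-1/v}\sqrt{nt}\big)^{1/2}\le k^{(1-1/v)/2}n^{3/8+o(1)}=n^{1+o(1)}\gamma.$$
There are $O(\log n)$ blocks. For both classes, acceptance with probability at least $\alpha$ therefore implies $\|\theta\|\le n^{o(1)}\gamma$. ∎

### D Proof of Lemma 4

Fix $\eta>0$, and put $\varepsilon=n^{-\eta}$, $R=\lceil n^\eta\rceil$ and $k=\lceil3n/\varepsilon\rceil$. Fix integers $J$ and $L$ such that $R^{-J/v}\le n^{-2}$ and $k\varepsilon^{L+1}\to0$. Constants may depend on $J$ and $L$.

We use Step 1 of Appendix B on the leaves of the forest, with all centres zero. Define
$$\delta_j=\kappa_J(kR^{j+1})^{-1/v}/(4J),$$
so that $\delta_j/\delta_{j+1}=R^{1/v}$ and $\delta_J\le n^{-2}$.

A *state* at depth $j$ is a vector $S=(\lambda,\pi,\mu,c)$ with
$$0<\lambda\le\varepsilon,\qquad|\pi|\le(1+j/J)/4,\qquad|\mu|\le4Jj\delta_0,\qquad|c|\le\delta_0.$$
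The state of a leaf determines its intensities by (3). They are positive for large $n$.

**Step 1: an interpolation identity.** Call a polynomial in $(\lambda,\pi,\mu,c)$ *regular* if it has two properties:

- In every monomial, the degree in $\lambda$ is at least one and at least the degree in $c$.
- The coefficient of $\lambda^1$ is an affine function of $(\pi,\mu,\pi\mu+c)$.

Linear combinations and products of regular polynomials are regular.

Put $d_*=(3L)^{J+1}$. Fix a finite product grid $G\subset(0,1]\times[-1,1]^3$ with more than $d_*$ values in each coordinate, symmetric in the last coordinate. For a state $S$ at depth $j<J$, define the following states at depth $j+1$:
$$\begin{aligned}
S^\circ&=(\lambda/R,\ \pi,\ \mu,\ c),\\
S^\pm&=(\lambda/R,\ \pi\pm1/(4J),\ \mu\pm4Jc,\ 0),\\
S_g&=(\varepsilon g_1,\ g_2/4,\ \mu+\delta_jg_3,\ \delta_{j+1}g_4),\qquad g\in G.
\end{aligned}$$
Let $u(\lambda)=C_0(\lambda R^{1/v-1}/\varepsilon)^2$.

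We claim that, for a suitable constant $C_0$ and whenever $|c|\le\delta_j$, there are weights with $\sum_gw_g=0$ and $|w_g|\le u(\lambda)$ such that
$$P(S^\circ)=\tfrac12\{P(S^+)+P(S^-)\}+\sum_{g\in G}w_gP(S_g)\tag{9}$$
for every regular $P$ of degree at most $d_*$.

To prove this, let $\Delta(P)=P(S^\circ)-\{P(S^+)+P(S^-)\}/2$. The average of $(\pi,\mu,\pi\mu+c)$ over $S^\pm$ equals its value at $S^\circ$. Hence $\Delta$ annihilates the part of a regular polynomial that is linear in $\lambda$.

Use the affine map $g\mapsto S_g$ as a coordinate system. The three states $S^\circ,S^+,S^-$ have
$$g_1=\lambda/(R\varepsilon),\qquad|g_2|\le2,\qquad|g_3|\le4J,\qquad|g_4|\le R^{1/v}.$$
Consider a monomial of degree $d\ge2$ in $g_1$ and degree at most $d$ in $g_4$. On it,
$$|\Delta|\le C(\lambda R^{1/v-1}/\varepsilon)^d\le C(\lambda R^{1/v-1}/\varepsilon)^2.$$

Define a functional on polynomials of degree at most $d_*$ that equals $\Delta$ on these monomials and is zero on all other monomials. It agrees with $\Delta$ on regular polynomials, and it annihilates constants. Interpolation on the fixed grid $G$ represents it by weights of the required size. This proves (9).

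Put $\bar u=(\#G)\,u(\lambda)$. Because $v>2$ and $\lambda\le\varepsilon$, for large $n$ we have
$$\bar u\,\varepsilon\le C(\lambda/R)R^{2/v-1}\le\lambda/R.\tag{10}$$
In particular, $\bar u\le1/R$.

**Step 2: two random measures.** Every root has state $(\varepsilon,0,0,\delta_0)$. Given the state $S$ of a node, its children receive independent states with the following probabilities.

| | $S^\circ$ | each of $S^\pm$ | $S_g$ |
|---|---|---|---|
| Scheme 1 | $1-\bar u$ | $0$ | $u(\lambda)$ |
| Scheme 0 | $0$ | $(1-\bar u)/2$ | $u(\lambda)+(1-\bar u)w_g$ |

In Scheme 0, every state at depth $j$ has $|c|\le\delta_j$. The weights are therefore defined, and the second row is a probability distribution.

In both schemes, $\mu$ changes by at most $4J\delta_j$ between depths $j$ and $j+1$. By nestedness, the resulting regression $\mu/2$ is the restriction to the leaves of a member of $\mathcal F$.

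A *moment* of a node is the expectation, given its state, of a product of between $1$ and $L$ intensities at leaves below it. We prove two statements by induction from the leaves upward.

(a) In Scheme 1, every moment at depth $j$ is a regular polynomial in the state, of degree at most $(3L)^{J-j+1}$.

(b) If $|c|\le\delta_j$, the two schemes give the same moments at depth $j$.

Both statements hold at the leaves by (3). At an internal node, a moment factors over at most $L$ children. In Scheme 1, each factor has the form
$$(1-\bar u)P(S^\circ)+u(\lambda)\sum_gP(S_g),\tag{11}$$
where $P$ is a moment of the child.

Since $u(\lambda)$ is a multiple of $\lambda^2$, the first term of (11) is regular. The second is $\lambda^2$ times a polynomial in $\mu$, so it is regular too. The degree of (11) exceeds that of $P$ by at most two. This proves (a).

By (9), expression (11) equals the average of $P$ under the probabilities of Scheme 0. The states $S^\pm$ and $S_g$ have $|c|\le\delta_{j+1}$, so the induction hypothesis applies to them. This proves (b).

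**Step 3: total mass.** Let $W$ be the total intensity below a node with state $(\lambda,\pi,\mu,c)$. In both schemes,
$$\mathrm EW^l\le C\lambda\varepsilon^{l-1},\qquad1\le l\le L+1.\tag{12}$$
This is clear at a leaf. At an internal node, the grid states have total probability $\bar u$. By induction and (10), the mass $W_1$ below one child satisfies
$$\mathrm EW_1^l\le C(\lambda/R)\varepsilon^{l-1}+C\bar u\varepsilon^l\le C(\lambda/R)\varepsilon^{l-1}.$$
Expand $W^l$ according to which factors come from the same child. A partition into $i$ blocks contributes at most $C\lambda^i\varepsilon^{l-i}\le C\lambda\varepsilon^{l-1}$. This proves (12).

**Step 4: indistinguishability.** Consider the measure $\omega$ below one root. Ordered Poisson samples of size $i$ have law $\mathrm E(e^{-W}\omega^{\otimes i})/i!$.

For $i\le L$, replace $e^{-W}$ by its Taylor polynomial of degree $L-i$. By (b), the result is the same in both schemes. The replacement has $L^1$ error at most $\mathrm EW^{L+1}/\{i!\,(L+1-i)!\}$. The probability of more than $L$ points is at most $\mathrm EW^{L+1}$.

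By (12), the two schemes are within $C\varepsilon^{L+1}$ in total variation below each root. Over the whole forest they are within $Ck\varepsilon^{L+1}=o(1)$.

In Scheme 0, now set $c=0$ at every leaf. This produces an exact null and leaves the regression unchanged. It changes the sample law by at most $\delta_J\mathrm E|\omega|=O(1/n)$.

**Step 5: separation.** In Scheme 1, the expected sum of $\lambda c$ over the leaves below a node at depth $j$ has the form $c\Lambda_j(\lambda)$. This follows by induction, because the grid states cancel by symmetry in $g_4$. The same induction gives $\Lambda_J(\lambda)=\lambda$ and
$$\Lambda_j(\lambda)=R(1-\bar u)\Lambda_{j+1}(\lambda/R)=\lambda\{1-o(1)\}.$$
By symmetry, this expectation is shared equally among the leaves.

By (2), the sum in (4) therefore has a mean of norm $\gtrsim k\varepsilon\delta_0$. By (12) and the independence of the roots, its variance is at most $Ck\varepsilon^2\delta_0^2$.

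The mean of $|\omega|$ is the same in both schemes. It is at least $3n\{1-o(1)\}$, by counting in Scheme 1 only the paths that always use $S^\circ$. By (12), this mean is at most $Cn$ and the variance is $O(n)$.

With probability tending to one, we thus have $2n\le|\omega|\le Cn$ in both schemes and $\|\theta\|\gtrsim\delta_0$ in Scheme 1. The reduction in Appendix B gives
$$\rho_n\gtrsim\delta_0\asymp n^{-(1+2\eta)/v}.$$
Since $\eta>0$ was arbitrary, the lemma follows. ∎
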